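\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Nondifferentiability for thick fluids]{Nondifferentiability at smooth forces in the thick fluid limit of a shear--thickening model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De los Reyes and Quiloango proved directional differentiability, B-stationarity and strong stationarity for a stationary incompressible fluid with a finite additional viscosity $\nu$ above a critical shear rate. We show that these results do not extend to $\nu=\infty$, where the state equation becomes the variational inequality of a thick fluid. On every bounded Lipschitz domain in dimension two or three we construct a $C^\infty$ force, with a $C^\infty$ state and a $C^\infty$ strictly complementary multiplier, at which the solution operator is not directionally differentiable, even in the sense of distributions. Up to an error fixed in advance, the difference quotients oscillate between zero and the Newtonian response. This is the largest oscillation that a projection allows. Points of nondifferentiability approximate in $L^2$ every force whose flow is uniformly subcritical on some ball. For control problems with an additional fixed body force, we show that the reduced tracking functional can lack a directional derivative at the unique optimal control, and that \emph{strong stationarity} can fail for a convex $C^1$ cost.
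\end{abstract}

\maketitle

\section{Introduction}
The first order theory of a nonsmooth control problem usually begins with a directional derivative of the solution operator. For the obstacle problem this derivative was found by Mignot \cite{mignot} and Haraux \cite{haraux}, and it leads to \emph{strong stationarity} \cite{mignotpuel}. The same programme has been carried out in static plasticity \cite{hmw}, and bounds on the gradient of a scalar state are considered in \cite{hs}. For an elliptic variational inequality, existence of the derivative is equivalent to a second order epi-differentiability property \cite{cw}, which has to be decided model by model.

Lipschitz continuity alone is not enough. Kruskal \cite{kruskal} and Shapiro \cite{shapiro} constructed convex sets in $\R^3$ and $\R^2$ whose metric projections are not directionally differentiable; see also \cite{anv}. Those sets are designed for the purpose. Among constraint sets that come from applications, some are known not to be polyhedric \cite{cw2}, which rules out the classical sufficient condition. For rate-independent evolutions, Brokate and Christof \cite{bc} showed that directional differentiability fails when the admissible polyhedron is obtuse.

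De los Reyes and Quiloango \cite{dq} studied the shear-thickening model
\begin{equation}\label{eq:finite}
 y\in Y,\qquad \mu\int_\Omega \eps y:\eps v+\nu\int_\Omega \mathsf m(\eps y):\eps v=\int_\Omega u\cdot v\quad\text{for all }v\in Y .
\end{equation}
Here $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, $Y$ is the space of solenoidal fields in $H_0^1(\Omega)^N$, $u\in U:=L^2(\Omega)^N$, and $\eps y$ is the symmetrized gradient. The nonlinearity is $\mathsf m(E)=\max(0,\abs E-g)E/\abs E$, with $\mathsf m(0)=0$, and $\mu,g>0$. For every $0\le\nu<\infty$ they proved that the solution operator $S_\nu:U\to Y$ is directionally differentiable everywhere, and they deduced B-stationarity and strong stationarity for the tracking problem. They need no assumption on the set $\{\abs{\eps y}=g\}$. In this article we show that the restriction $\nu<\infty$ cannot be removed, however smooth the data are.

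For $\nu=\infty$ the state $y=S(u)=S_\infty(u)$ is the solution of
\begin{equation}\label{eq:VI}
 y\in K,\qquad \mu\int_\Omega\eps y:\eps(v-y)\ge\int_\Omega u\cdot(v-y)\quad\text{for all }v\in K,
\end{equation}
where $K=\{v\in Y:\abs{\eps v}\le g\text{ a.e.}\}$. This limit was studied by De los Reyes and Stadler in the paper that introduced \eqref{eq:finite} \cite{ds}. It is the stationary Stokes form of the \emph{thick fluids} of Rodrigues \cite{rodrigues}; see also \cite{rs,rs2}. We have not found the differentiability of $S$ addressed in the literature. Formally, \eqref{eq:VI} reads
\[
 -\Div\big((\mu+\lambda)\eps y\big)+\nabla\pi=u,\qquad \lambda\ge0,\qquad \lambda\,(\abs{\eps y}-g)=0,
\]
with a pressure $\pi$. We call the multiplier $\lambda$ \emph{strictly complementary} if it is positive almost everywhere on the active set $\mathcal A=\{\abs{\eps y}=g\}$.

Since $S$ is the Stokes operator $S_0$ followed by a projection, the quotients $(S(u+th)-S(u))/t$ lie in the ball of $Y$ that has the segment from $0$ to $S_0h$ as a diameter. Our main result is that, for any prescribed error, there are $u,h\in C_c^\infty(\Omega)^N$ for which the quotients return infinitely often, as $t\searrow0$, to within that error of \emph{both} ends of this diameter (Theorem~\ref{th:main}). The state and the multiplier are smooth and strict complementarity holds. The active set has infinitely many components. The same oscillation is produced by an arbitrarily small $L^2$ change of any force whose flow is uniformly subcritical on some ball (Theorem~\ref{th:dense}). The example also forces the derivatives computed in \cite{dq} to oscillate, along a fixed line of smooth forces, a number of times that tends to infinity with $\nu$ (Theorem~\ref{th:finite}).

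We then turn to the control problem
\begin{equation}\label{eq:P}
 \min_{u\in U}\ j(u):=\Phi\big(S_\nu(f+u)\big)+\frac\alpha2\norm u^2,
\end{equation}
with $\alpha>0$ and a fixed body force $f$. For $\nu<\infty$ the conclusions of \cite{dq} on B- and strong stationarity carry over to every $f\in U$ and $\Phi\in C^1(Y)$, in the form recalled in Section~\ref{s:strong}. For $\nu=\infty$ and the tracking functional $\Phi(y)=\frac12\norm{y-z_d}^2$, the derivative that defines B-stationarity need not exist at the optimal control (Theorem~\ref{th:B}). For a suitable convex $\Phi\in C^1(Y)$, strong stationarity is not necessary for optimality (Theorem~\ref{th:strong}). Both examples have $f\neq0$, and the cost in the second is not of tracking type.

The mechanism can be pictured in the plane. Place a fine array of square blocks in a uniform straining flow at the critical rate, with $\lambda>0$ in the blocks and a tiny slack in the channels between them. Now try to reduce the strain. Fluid has to pass from one family of channels into the other, and at the crossings this \emph{increases} the strain. The array therefore jams under perturbations that are large compared with the slack and small compared with $\lambda$. Outside this window a thin array is almost invisible. We stack infinitely many arrays with well separated windows.

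Separated scales also underlie the examples in \cite{kruskal,shapiro}. Our proof of jamming combines the elementary bound of Fr\'echet for measures with given marginals \cite{frechet} with an integration by parts familiar from compensated compactness \cite{murat}. The direction $h$ is obtained by imitating the construction of an equilibrium measure in potential theory.

\emph{Outline.} Section~\ref{s:tools} contains two estimates for difference quotients and the building blocks of the example. In Section~\ref{s:main} we assemble them and prove the results on the solution operator. Sections~\ref{s:B} and~\ref{s:strong} treat B-stationarity and strong stationarity.

\emph{Notation.} Replacing $y,u,\nu$ by $y/g$, $u/(\mu g)$, $\nu/\mu$, we assume from now on that $\mu=g=1$. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the scalar product and norm of $L^2$, and equip $Y$ with $(v,z)_Y=(\eps v,\eps z)$. Elements of $Y$ are extended by zero. They satisfy $\norm{\nabla v}^2=2\norm v_Y^2$. For an open set $O$, $\V(O)$ is the space of smooth solenoidal fields with compact support in $O$. We put $Av=-\Div\eps v$, so that $S_0Av=v$ for $v\in Y\cap H^2(\Omega)^N$. The open ball of radius $r$ about the origin is $B_r$. Finally,
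\[
 \Lambda:=2^{-1/2}(e_1\otimes e_1-e_2\otimes e_2),\qquad\text{so that }\abs\Lambda=1 .
\]

\section{Difference quotients and solenoidal building blocks}\label{s:tools}

\subsection{Estimates for the difference quotients}
By \eqref{eq:VI}, $S(u)$ is the projection of $S_0u$ onto $K$ in $Y$. Given $u,h\in U$ and $t>0$, we write
\[
 y=S(u),\qquad w=S_0h,\qquad z_t=\frac{S(u+th)-y}{t},\qquad \Xi(v)=(S_0u-y,\,y-v)_Y .
\]
The variational inequality says that $\Xi\ge0$ on $K$. Note also that $(h,z_t)=(w,z_t)_Y$.

\begin{lemma}\label{le:quot}
For every $t>0$ and every $z\in Y$ with $y+tz\in K$,
\begin{align}
 \norm{z_t}_Y^2+t^{-2}\,\Xi(y+tz_t)&\le (w,z_t)_Y,\label{eq:q1}\\
 \norm{z_t-w}_Y^2&\le\norm{z-w}_Y^2+2t^{-2}\,\Xi(y+tz).\label{eq:q2}
\end{align}
\end{lemma}
\begin{proof}
Testing the inequality for $y+tz_t$ with $v=y$ gives \eqref{eq:q1}. Next,
\[
 \norm{y+tz-S_0u-tw}_Y^2=t^2\norm{z-w}_Y^2+2\,\Xi(y+tz)+\text{terms independent of }z .
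\]
Among all $z$ with $y+tz\in K$ this is smallest for $z=z_t$. Since $\Xi(y+tz_t)\ge0$, \eqref{eq:q2} follows.
\end{proof}

Inequality \eqref{eq:q1} implies $\norm{z_t-\frac12w}_Y\le\frac12\norm w_Y$, which is the ball mentioned in the introduction.

\begin{remark}\label{re:dilation}
If $y$ is the state for the force $u$ on $\Omega$, then $r\,y(\cdot/r)$ is the state for the force $r^{-1}u(\cdot/r)$ on $r\Omega$. This dilation preserves the values of $\eps y$ and $\lambda$. It multiplies $\norm u$, $\norm y_Y$ and $\norm y$ by $r^{N/2-1}$, $r^{N/2}$ and $r^{N/2+1}$, respectively.
\end{remark}

\subsection{Prescribing the active set}
We cut off solenoidal fields in the usual way, through a potential. If $v$ is smooth and solenoidal on a ball about the origin, or on $\R^N$, then
\[
 P_{ij}(x)=\int_0^1 s^{N-2}\big(v_i(sx)x_j-v_j(sx)x_i\big)\,ds
\]
is antisymmetric, and $\sum_j\partial_jP_{ij}=\int_0^1\frac{d}{ds}\big(s^{N-1}v_i(sx)\big)ds=v_i$. For a test function $\chi$ on the same set, put
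\[
 (T_\chi v)_i:=\sum_j\partial_j(\chi P_{ij}).
\]
This field is solenoidal, is supported in $\supp\chi$, and equals $v$ in the interior of $\{\chi=1\}$. Suppose that $v=O(\abs x^m)$ with $m\in\{1,2\}$, and that $\chi=\chi_0(\cdot/r)$ with $r\le1$. Then $\abs{\nabla^jP}\le Cr^{m+1-j}$ on $\supp\chi$ for $j\le m+1$, and hence
\begin{equation}\label{eq:cut}
 \abs{\nabla^jT_\chi v}\le Cr^{m-j}\qquad(0\le j\le m),
\end{equation}
where $C$ depends only on $\chi_0$ and on a bound for $\norm v_{C^{m+1}}$.

The first lemma cuts off a uniform critical strain without exceeding the threshold.

\begin{lemma}\label{le:log}
Let $E$ be a symmetric trace-free matrix with $\abs E=1$. For every sufficiently small $\delta>0$ there is $y_{E,\delta}\in\V(\R^N)$, vanishing for $\abs x\ge e^{1/\delta}$, with the following properties. The constant $C$ does not depend on $\delta$.
\begin{enumerate}[(i)]
 \item $y_{E,\delta}(x)=Ex$ for $\abs x\le1$, and $\abs{\eps y_{E,\delta}(x)}<1$ for $\abs x>1$.
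 \item All values of $\eps y_{E,\delta}$ lie within $C\delta$ of $\{sE:0\le s\le1\}$.
 \item $\norm{A[r\,y_{E,\delta}(\cdot/r)]}^2\le C\delta$ whenever $0<r\le e^{-1/\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a smooth nondecreasing $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta(\tau)=e^{-1/\tau}$ for small $\tau>0$, and $\beta=1$ on $[1,\infty)$. Then $\beta'^2+\beta''^2\le C\beta$ and $\beta''\ge-C\beta$. The functions $\sigma_j(x)=\delta^j\beta^{(j)}(\delta\log\abs x)$ therefore satisfy
\begin{equation}\label{eq:sigma}
 \sigma_1\ge0,\qquad\sigma_2\ge-C\delta^2\sigma_0,\qquad\sigma_1^2+\sigma_2^2\le C\delta^2\sigma_0 .
\end{equation}
Write $\hat x=x/\abs x$, $q=\hat x\cdot E\hat x$ and $e=E\hat x-q\hat x$, and define
\[
 y=y_{E,\delta}:=T_{1-\sigma_0}(Ex)=(1-\sigma_0)Ex-\frac{\sigma_1}{N}(Ex-qx).
\]
Since $\nabla q=2e/\abs x$, we have $\nabla y=(1-\sigma_0)E-\sigma_1H_1-\sigma_2H_2$ with
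\[
 H_1=E\hat x\otimes\hat x+\tfrac1N(E-qI-2\hat x\otimes e),\qquad H_2=\tfrac1N\,e\otimes\hat x .
\]
This gives (ii). Moreover $E:H_1=\abs{E\hat x}^2+\frac1N-\frac2N\abs e^2\ge0$ and $E:H_2=\frac1N\abs e^2\ge0$. By \eqref{eq:sigma},
\[
 \abs{\eps y}^2\le\abs{\nabla y}^2\le(1-\sigma_0)^2+C\delta^2\sigma_0\le1-(1-C\delta^2)\sigma_0,
\]
which proves (i) for small $\delta$. Finally, $\abs{\nabla^2y}\le C\delta/\abs x$. So the square of the norm in (iii) is at most $C\delta^2\int_r^{re^{1/\delta}}s^{N-3}ds\le C\delta$.
\end{proof}

The second lemma shrinks a region of uniform critical strain to any product set inside it.

\begin{lemma}\label{le:open}
Let $R$ be a compact subset of a bounded open set $O$. Let $y\in\V(\R^N)$ satisfy $\eps y=\Lambda$ on $R$ and $\abs{\eps y}<1$ on $O\setminus R$. Let $Z=F_1\times\dots\times F_N\subset\inte R$, with compact sets $F_i\subset\R$. Then there is $\zeta\in\V(O)$ such that $\eps\zeta=0$ on $Z$ and
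\[
 \abs{\eps(y-s\zeta)}<1\quad\text{on }O\setminus Z,\quad\text{for all }s\in(0,1].
\]
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the square of a smooth function on $\R$ whose zero set is $F_i$. Then $\sigma_i'^2\le C\sigma_i$ on bounded sets. Let $\Sigma_i$ be a primitive of $\sigma_i$, and put
\[
 \sigma(x)=\sum_i\sigma_i(x_i),\qquad
 \hat\zeta(x)=\sum_i\Big(\sigma_i(x_i)\,\Lambda(x-x_ie_i)+\Sigma_i(x_i)\,\Lambda e_i\Big).
\]
The zero set of $\sigma$ is $Z$, and
\[
 \nabla\hat\zeta=\sigma\Lambda+\sum_i\sigma_i'(x_i)\,\Lambda(x-x_ie_i)\otimes e_i .
\]
The last sum has zero diagonal. Hence $\hat\zeta$ is solenoidal, $\Lambda:\eps\hat\zeta=\sigma$, and $|\eps\hat\zeta|^2\le C\sigma$ on $R$. Let $\zeta=T_\chi\hat\zeta$, where $\chi\in C_c^\infty(O)$ equals one near $R$.

On $R$ we have $\abs{\eps(y-s\zeta)}^2\le1-2s\sigma+Cs^2\sigma$. On $\partial R$ we have $\eps y:\eps\zeta=\sigma>0$. Thus $\eps y:\eps\zeta\ge c>0$ on an open neighbourhood $W\subset O$ of $\partial R$, and there $\abs{\eps(y-s\zeta)}^2\le1-2cs+Cs^2$. On the compact set $\supp\zeta\setminus(R\cup W)$ the maximum of $\abs{\eps y}$ is less than one. The assertion therefore holds for all $s$ in some interval $(0,s_0]$, and we replace $\zeta$ by $s_0\zeta$.
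\end{proof}

The conclusion is preserved when $\zeta$ is multiplied by a number in $(0,1)$. So $\zeta$ can be made as small as we wish in any $C^k$ norm.

\subsection{An averaging identity}
Incompressibility allows us to write $\Lambda:\eps z$ without derivatives in any one chosen coordinate direction. If $z$ is solenoidal, then
\begin{equation}\label{eq:elim}
 \Lambda:\eps z=\sum_{j\ne i}(\Lambda_{jj}-\Lambda_{ii})\,\partial_jz_j\qquad\text{for each }i=1,\dots,N .
\end{equation}
Let $G=\{\tau\in\R:\operatorname{dist}(\tau,\mathbb Z)<\frac1{4N}\}$, and define the periodic weight
\[
 \vartheta(x)=2-2\sum_{i=1}^N\mathbf 1_G(x_i).
\]
Within $[0,1]^N$, it is positive only on the concentric closed cube of side $1-\frac1{2N}$.

\begin{lemma}\label{le:avg}
For every $\phi\in C_c^\infty(\R^N)$ there is a constant $C_\phi$, independent of $\Omega$, such that
\[
 \Big|\int\phi(x)\big(1-\vartheta(nx)\big)\,\Lambda:\eps z\,dx\Big|\le\frac{C_\phi}{n}\norm z_Y\qquad\text{for all }z\in Y,\ n\ge1 .
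\]
\end{lemma}
\begin{proof}
We have $1-\vartheta(x)=\sum_ib(x_i)$ with $b=2\cdot\mathbf 1_G-\frac1N$. This periodic function has mean zero, so it has a bounded primitive $\tilde b$. In the term containing $b(nx_i)$ we use \eqref{eq:elim} with the same $i$. For $j\ne i$ and any constant $c_j$,
\[
 \int\phi\,b(nx_i)\,\partial_jz_j=-\int b(nx_i)\,\partial_j\phi\,(z_j-c_j)=\frac1n\int\tilde b(nx_i)\,\partial_i\big(\partial_j\phi\,(z_j-c_j)\big).
\]
Let $c_j$ be the mean of $z_j$ over a ball containing $\supp\phi$, and apply Poincar\'e's inequality on that ball.
\end{proof}

\subsection{Choice of the direction}
Let $L=[-\frac14,\frac14]^{N-1}\times\{0\}$. We look for a flow $w$ that reduces the strain $\Lambda$ at every point of $L$, and that is almost entirely driven by stresses located on $L$.

\begin{lemma}\label{le:dir}
For every $\eta\in(0,1)$ there are $w\in\V(\R^N)$, a finite measure $\xi\ge0$ on $L$, and $M\in L^2(\R^N;\R^{N\times N})$ such that
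\[
 \norm{\eps w}=1,\qquad\Lambda:\eps w<0\ \text{ on }L,\qquad\norm M\le1,\qquad\norm{M-\eps w}\le\eta,
\]
and
\begin{equation}\label{eq:M}
 -\int_L\Lambda:\eps v\,d\xi=(M,\eps v)\qquad\text{for all }v\in\V(\R^N).
\end{equation}
\end{lemma}
\begin{proof}
For $v\in\V(\R^N)$ let $\Theta v\in C(L)$ be the restriction of $-\Lambda:\eps v$, and set
\[
 \gamma=\inf\{\norm{\eps v}:v\in\V(\R^N),\ \Theta v>1\text{ on }L\}.
\]
The field $-2y_{\Lambda,\delta}$ shows that $\gamma<\infty$. To see that $\gamma>0$, take $0\le\varphi\in C_c^\infty(\R^N)$ whose restriction to $\{x_N=0\}$ is supported in $L$ and has integral one. For $j<N$,
\[
 \int_{\{x_N=0\}}\varphi\,\partial_jv_j=\int_{\{x_N<0\}}\big(\partial_N\varphi\,\partial_jv_j-\partial_j\varphi\,\partial_Nv_j\big).
\]
By \eqref{eq:elim} with $i=N$, the condition $\Theta v>1$ thus implies $1\le C\norm{\nabla v}=C\sqrt2\,\norm{\eps v}$.

The convex sets $\{\Theta v:\norm{\eps v}<\gamma\}$ and $\{\psi\in C(L):\psi>1\}$ are disjoint, and the second is open. By the Hahn--Banach theorem there is a nonzero measure $\xi$ on $L$ with $\int\Theta v\,d\xi\le\int\psi\,d\xi$ for all members of the two sets. The right-hand side is bounded below, so $\xi\ge0$. We normalize $\xi(L)=\gamma$. Letting $\psi\searrow1$ and using homogeneity, we find $\int\Theta v\,d\xi\le\norm{\eps v}$ for all $v$. The Riesz theorem gives $M$ with $\norm M\le1$ and \eqref{eq:M}.

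Finally, choose $v$ with $\Theta v>1$ and $\gamma/\norm{\eps v}\ge1-\eta^2/2$, and put $w=v/\norm{\eps v}$. Then $(M,\eps w)\ge1-\eta^2/2$, and so $\norm{M-\eps w}^2\le\eta^2$.
\end{proof}

\section{Nondifferentiability of the solution operator}\label{s:main}

\subsection{Construction of the state and the multiplier}\label{ss:constr}
Fix $\eta\in(0,\frac12)$, and let $w,\xi,M$ be given by Lemma~\ref{le:dir}. The construction takes place in $\R^N$ and involves two further small numbers $\delta,\kappa>0$.

\emph{Slabs.} Fix $\chi_0\in C_c^\infty((-\frac12,\frac12)^N)$ equal to one near the concentric closed cube of side $1-\frac1{4N}$. Let $C_w$ be a constant for which \eqref{eq:cut} holds, with $m=1$, for all the fields $w(x_0+\cdot)-w(x_0)$, $x_0\in\R^N$. Choose $c>0$ and $d\in(0,\frac1{100})$ such that the box
\[
 D=[-\tfrac14-2d,\tfrac14+2d]^{N-1}\times[-2d,2d]\subset B_1
\]
satisfies
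\begin{equation}\label{eq:D}
 \Lambda:\eps w\le-2c\ \text{ on }D,\qquad C_w^2\abs D\le\eta^2 .
\end{equation}
With $Q=[-\frac14-d,\frac14+d]^{N-1}$, put
\[
 R_k=Q\times\big[\tfrac12\,4^{-k}d,\ 4^{-k}d\big]\quad(k\ge1),\qquad R_\infty=Q\times\{0\}.
\]
Let $O_k\subset D\setminus R_\infty$ be pairwise disjoint open neighbourhoods of the slabs $R_k$.

\emph{Weights.} Let $\rho_k\ge0$ be a test function of integral one, supported within distance $4^{-k}d/8$ of the point $\frac34\,4^{-k}d\,e_N$. Put $\phi_k=\rho_k*\xi$ and $M_k=\rho_k*M$. Then $0\le\phi_k\in C_c^\infty(\inte R_k)$, and $M_k\to M$ in $L^2$.

\emph{Blocks.} The \emph{cells} of $R_k$ are those cubes $n_k^{-1}(i+[0,1]^N)$, $i\in\mathbb Z^N$, that are contained in $R_k$. We take $n_k\ge kC_{\phi_k}$ so large that the cells cover $\supp\phi_k$. The \emph{block} of a cell is the concentric closed cube of side $n_k^{-1}(1-\frac1{4N})$. The union $Z_k$ of the blocks is a product set contained in $\inte R_k$. Choose a smooth function $\lambda_k\ge0$ with
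\[
 \{\lambda_k>0\}=\inte Z_k,\qquad\norm{\lambda_k}_{C^{k+2}}\le2^{-k}\kappa .
\]
The function $\phi_k\,\vartheta(n_k\cdot)$ is bounded, and it is nonpositive outside a compact subset of $\inte Z_k$. Hence there is $C_k\ge1$ with
\begin{equation}\label{eq:dom}
 \phi_k(x)\,\vartheta(n_kx)\le C_k\lambda_k(x)\qquad\text{for all }x .
\end{equation}

\emph{Correctors.} In a cell with centre $x_0$, cut off $w-w(x_0)$ by the operator $T_\chi$, with origin $x_0$ and $\chi=\chi_0(n_k(\cdot-x_0))$. Summing over the cells of $R_k$ gives a field $q_k$ with
\begin{equation}\label{eq:corr}
 q_k\in\V(\inte R_k),\qquad\abs{\eps q_k}\le C_w,\qquad\eps(w-q_k)=0\ \text{ near }Z_k .
\end{equation}

\emph{State and multiplier.} Apply Lemma~\ref{le:open} to $y_{\Lambda,\delta}$, with $R=\overline{B_1}$, $O=B_2$ and the compact product set $Z=R_\infty\cup\bigcup_kR_k$. We obtain $\zeta_0$ with $\norm{\zeta_0}_{C^2}\le\kappa$ such that $y^0:=y_{\Lambda,\delta}-\zeta_0$ satisfies $\eps y^0=\Lambda$ on $Z$ and $|\eps y^0|<1$ elsewhere. For each $k\ge1$, apply the lemma again, to $y^0$, $R_k$, $O_k$ and $Z_k$. This gives $\zeta_k\in\V(O_k)$ with $\norm{\zeta_k}_{C^{k+2}}\le2^{-k}\kappa$. We enlarge $C_k$ so that
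\begin{equation}\label{eq:Ck}
 \int\phi_k\abs{\vartheta(n_kx)}\abs{\eps\zeta_k}\,dx\le C_k .
\end{equation}

All these objects are now fixed. The remaining parameters are an integer $k_0\ge0$, which is zero except in Section~\ref{s:B}, and numbers $a_k,s_k\in(0,1]$ for $k>k_0$. We define
\begin{equation}\label{eq:def}
 y=y^0-\sum_{k>k_0}s_k\zeta_k,\qquad\lambda=\sum_{k>k_0}a_k\lambda_k,\qquad u=Ay-\Div(\lambda\Lambda),\qquad h=Aw .
\end{equation}
The series converge with all derivatives. We have $\abs{\eps y}\le1$ everywhere and $\eps y=\Lambda$ on $\supp\lambda$. With an absolute constant $C$, we also have $\norm{u-Ay_{\Lambda,\delta}}\le C\kappa$, and $\abs{\eps y-\Lambda}\le C\kappa$ on $D$. In view of \eqref{eq:D}, we take $\kappa$ so small from the start that
\begin{equation}\label{eq:unload}
 \eps y:\eps w\le-c\quad\text{on }D
\end{equation}
for every choice of the parameters.

If $k_0=0$, the active set is $\mathcal A=R_\infty\cup\bigcup_kZ_k$. The blocks accumulate at every point of $R_\infty$, so
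\begin{equation}\label{eq:sc}
 \mathcal A=\supp\lambda,\qquad\lambda>0\ \text{ a.e. in }\mathcal A .
\end{equation}

Let $B_\varrho$ contain $\overline{B_2}$, $\overline{B_{e^{1/\delta}}}$ and $\supp w$, and \emph{assume for now that $B_\varrho\subset\Omega$}. Then $S_0h=w$, $y\in K$, and for $v\in K$
\begin{equation}\label{eq:Xi}
 (S_0u-y,\,y-v)_Y=\int\lambda\,(1-\Lambda:\eps v)\ge0 .
\end{equation}
Hence $y=S(u)$, and the expression in \eqref{eq:Xi} is $\Xi(v)$. For $v\in Y$ put
\[
 \ell(v)=(M,\eps v),\qquad\ell_k(v)=(M_k,\eps v)=-\int\phi_k\,\Lambda:\eps v .
\]
The last equality is \eqref{eq:M} applied to $\rho_k(-\cdot)*v$. By construction,
\begin{equation}\label{eq:ell}
 \norm\ell_{Y'}\le1,\qquad\abs{\ell(v)-(w,v)_Y}\le\eta\norm v_Y,\qquad\norm{\ell_k-\ell}_{Y'}\le\norm{M_k-M}\to0 .
\end{equation}

\subsection{Jammed and free response}
The first estimate says that the $k$th slab resists unloading.

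\begin{proposition}\label{pr:jam}
For all $k>k_0$ and all $v\in K$,
\[
 \ell_k(v-y)\le\frac1k\norm{v-y}_Y+C_k\Big(\frac{\Xi(v)}{a_k}+s_k\Big).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{le:avg} and the choice of $n_k$,
\[
 \ell_k(v-y)=\int\phi_k\,\Lambda:\eps(y-v)\le\frac1k\norm{v-y}_Y+\int\phi_k\,\vartheta(n_kx)\,\Lambda:\eps(y-v).
\]
On $R_k$ we have $\Lambda:\eps(y-v)=(1-\Lambda:\eps v)-s_k\Lambda:\eps\zeta_k$, and $1-\Lambda:\eps v\ge0$ because $v\in K$. By \eqref{eq:dom} and \eqref{eq:Ck}, the last integral is at most
\[
 C_k\int\lambda_k(1-\Lambda:\eps v)+C_ks_k .
\]
Since $a_k\lambda_k\le\lambda$, the claim follows from \eqref{eq:Xi}.
\end{proof}

The second estimate provides admissible variations close to $w$. For $k>k_0$ let
\[
 w_k=w-\sum_{k_0<j\le k}q_j .
\]
The correctors have disjoint supports in $D$, so \eqref{eq:D} and \eqref{eq:corr} give $\norm{w_k-w}_Y\le\eta$.

\begin{proposition}\label{pr:free}
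For every $k>k_0$ there is $\tau_k>0$, which depends on the numbers $a_j,s_j$ only through the $s_j$ with $j\le k$, such that
\[
 y+tw_k\in K\quad\text{and}\quad\Xi(y+tw_k)\le Ct\,\sup_{j>k}a_j\qquad\text{for }0\le t\le\tau_k .
\]
The constant $C$ is independent of $k$ and of the parameters.
\end{proposition}
\begin{proof}
We check the constraint in three regions.

In a slab $R_j$ with $k_0<j\le k$, we have $y=y^0-s_j\zeta_j$, and $\eps w_k$ vanishes on a fixed open neighbourhood of $Z_j$. The rest of $R_j$ is compact, and the maximum of $\abs{\eps y}$ there is a number less than one that depends only on $s_j$.

In the remaining part of $D$ we have $\eps w_k=\eps w$. There \eqref{eq:unload} gives $\abs{\eps y+t\eps w}^2\le1-2ct+Ct^2$.

Outside $D$ we have $y=y^0$ and $w_k=w$. The supremum of $|\eps y^0|$ over this region is less than one, because $y^0$ has compact support and its active set lies in $\inte D$.

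This proves the existence of $\tau_k$. Finally, by \eqref{eq:Xi} and \eqref{eq:corr},
\[
 \Xi(y+tw_k)=-t\sum_{j>k}a_j\int\lambda_j\,\Lambda:\eps w\le Ct\sup_{j>k}a_j .\qedhere
\]
\end{proof}

\subsection{Oscillation of the difference quotients}
From here on, the theorems are stated for an arbitrary bounded Lipschitz domain $\Omega\subset\R^N$, $N\in\{2,3\}$.

\begin{theorem}\label{th:main}
Let $B\subset\Omega$ be a ball and let $\eta\in(0,\frac12)$. There are $u,h\in C_c^\infty(B)^N$, with $\norm u\le\eta$ and $\norm{S_0h}_Y=1$, that have the following properties.
\begin{enumerate}[(i)]
 \item The state $y=S(u)$ belongs to $\V(B)$, and $u=-\Div((1+\lambda)\eps y)$ with a multiplier $0\le\lambda\in C_c^\infty(B)$ that satisfies \eqref{eq:sc}.
 \item The quotients $z_t=(S(u+th)-S(u))/t$ satisfy
 \begin{equation}\label{eq:osc}
  \liminf_{t\searrow0}\norm{z_t}_Y\le\eta,\qquad\liminf_{t\searrow0}\norm{z_t-S_0h}_Y\le\eta .
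 \end{equation}
\end{enumerate}
In particular,
\begin{equation}\label{eq:osc2}
 \liminf_{t\searrow0}\,(h,z_t)\le\eta<1-\eta\le\limsup_{t\searrow0}\,(h,z_t),
\end{equation}
and $z_t$ has no limit in the sense of distributions.
\end{theorem}
\begin{proof}
Suppose first that $B_\varrho\subset\Omega$. Starting from $a_{k_0+1}=1$, define recursively
\begin{equation}\label{eq:rec}
 t_k=\frac{a_k}{kC_k},\qquad s_k=\frac{t_k}{kC_k},\qquad t_k'=\min(\tau_k,s_k),\qquad a_{k+1}=\frac{t_k'}{k}.
\end{equation}
This is legitimate because $\tau_k$ does not depend on later choices. The sequence $(a_k)$ is nonincreasing, and $t_k,t_k'\to0$.

Let $z=z_{t_k}$. By \eqref{eq:q1}, $\norm z_Y\le1$ and $\Xi(y+t_kz)\le t_k^2$. Proposition~\ref{pr:jam} with $v=y+t_kz$ gives
\[
 \ell_k(z)\le\frac1k+C_k\Big(\frac{t_k}{a_k}+\frac{s_k}{t_k}\Big)=\frac3k .
\]
Using \eqref{eq:q1} again, together with \eqref{eq:ell}, we obtain
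\[
 \norm z_Y^2\le(w,z)_Y\le\eta\norm z_Y+\norm{\ell-\ell_k}_{Y'}+\frac3k .
\]
Therefore $\limsup_k\norm{z_{t_k}}_Y\le\eta$.

At $t=t_k'$ we use $w_k$ as a competitor in \eqref{eq:q2}. Proposition~\ref{pr:free} gives
\[
 \norm{z_{t_k'}-w}_Y^2\le\eta^2+2C\,\frac{a_{k+1}}{t_k'}=\eta^2+\frac{2C}k .
\]
This proves \eqref{eq:osc} for every $k_0$. With $k_0=0$ we also have \eqref{eq:sc}.

The data just constructed do not depend on $\Omega$, and they work on every domain containing $B_\varrho$. In the general case, put the origin at the centre of $B$ and choose $r$ with $B_{r\varrho}\subset B\cap B_1$. Apply the above on $r^{-1}\Omega$, dilate as in Remark~\ref{re:dilation}, and multiply $h$ by a constant to restore $\norm{S_0h}_Y=1$. Then (i) and (ii) hold. By Lemma~\ref{le:log}(iii), the dilated force has norm at most $C(\sqrt\delta+\kappa)$, which is below $\eta$ if $\delta$ and $\kappa$ were chosen small enough. Finally, \eqref{eq:osc2} follows from $(h,z_t)=(S_0h,z_t)_Y$.
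\end{proof}

By \eqref{eq:q1}, $0\le(h,z_t)\le1$ for all $u$ and all $h$ with $\norm{S_0h}_Y=1$. So the oscillation in \eqref{eq:osc2} is maximal up to the error $\eta$.

\subsection{Density of the points of nondifferentiability}
The example can be inserted into any flow that has a uniformly subcritical region.

\begin{theorem}\label{th:dense}
Let $u_0\in U$, and suppose that $\norm{\eps S(u_0)}_{L^\infty(B)}<1$ for some ball $B\subset\Omega$. For every $\eta\in(0,\frac12)$ there are $\tilde u\in U$ and $h\in C_c^\infty(B)^N$ such that $\norm{\tilde u-u_0}\le2\eta$, $\norm{S_0h}_Y=1$, and the difference quotients of $S$ at $\tilde u$ in the direction $h$ satisfy \eqref{eq:osc}.
\end{theorem}
\begin{proof}
Let $y_0=S(u_0)$, and put the origin at the centre of $B$. Testing \eqref{eq:VI} with $y_0\pm tv$ shows that
\begin{equation}\label{eq:orth}
 (S_0u_0-y_0,v)_Y=0
\end{equation}
for $v\in\V(B)$. By mollification, \eqref{eq:orth} holds for all $v\in Y$ with compact support in $B$. Consequently, if $e\in Y\cap H^2(\Omega)^N$ has compact support in $B$ and $y_0+e\in K$, then $S(u_0+Ae)=y_0+e$. We make three changes of this kind. In each of them $\norm{Ae}$ is as small as we wish and the strict bound on $B$ is kept. After each change we call the new pair $(u_0,y_0)$ again.

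\textbf{Step 1.} We make $y_0$ smooth near the origin. By \eqref{eq:orth}, $y_0$ solves the Stokes system in $B$ with a force in $L^2$. Interior regularity \cite[Section~IV.4]{galdi} gives $y_0\in H^2_{\rm loc}(B)^N\subset W^{1,6}_{\rm loc}(B)^N$. Let $y_0^{(n)}$ be mollifications of $y_0$. Let $\chi\in C_c^\infty(B)$ satisfy $0\le\chi\le1$ and $\chi=1$ near the origin, and let $W\Subset B\setminus\{0\}$ be an open annulus containing $\supp\nabla\chi$.

By Bogovski\u\i's theorem \cite[Theorem~III.3.3]{galdi}, the divergence has a bounded right inverse from the functions of mean zero in $W_0^{1,6}(W)$ to $W_0^{2,6}(W)^N$. Apply it to $\nabla\chi\cdot(y_0^{(n)}-y_0)$, which has mean zero and tends to zero in $W^{1,6}_0(W)$. We obtain fields $b_n$ that tend to zero in $W^{2,6}$, hence in $C^1$. The solenoidal fields
\[
 e=\chi\,(y_0^{(n)}-y_0)-b_n
\]
tend to zero in $H^2$, and $\eps(y_0+e)=\chi\,\eps y_0^{(n)}+(1-\chi)\eps y_0+o(1)$ uniformly. Near the origin $y_0+e=y_0^{(n)}$. We take $n$ large.

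\textbf{Step 2.} We make $y_0$ affine near the origin. Let $v=y_0-y_0(0)-\nabla y_0(0)x$ and $e=-T_{\chi_0(\cdot/r)}v$. By \eqref{eq:cut} with $m=2$, we have $\abs{\nabla e}\le Cr$ and $\norm{Ae}\le Cr^{N/2}$. We take $r$ small.

\textbf{Step 3.} Now $\eps y_0$ equals a constant $E_0$ near the origin, with $\abs{E_0}<1$. If $E_0\ne0$, put $E=E_0/\abs{E_0}$ and $e=-\abs{E_0}\,r\,y_{E,\delta'}(\cdot/r)$. Choose first $\delta'$ and then $r$ small. By Lemma~\ref{le:log}, $\abs{\eps(y_0+e)}\le\abs{E_0}+C\delta'$ on $\supp e$, and $\norm{Ae}^2\le C\delta'$.

After these steps the force has changed by at most $\eta$, and $\eps y_0=0$ on a ball $B'\subset B$. Let $u,h,y,\lambda$ be the data constructed in Theorem~\ref{th:main} for $B'$, and put $\tilde u=u_0+u$ and $\tilde y=y_0+y\in K$. By \eqref{eq:orth},
\[
 \tilde\Xi(v):=(S_0\tilde u-\tilde y,\tilde y-v)_Y=(S_0u_0-y_0,y_0-v)_Y+\int\lambda(1-\Lambda:\eps v).
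\]
Both terms are nonnegative on $K$, so $\tilde y=S(\tilde u)$.

Undo the dilation used in Theorem~\ref{th:main}. The proof of Proposition~\ref{pr:jam} uses only the values of $\eps y$ on $R_k$ and the inequality $\Xi(v)\ge\int\lambda(1-\Lambda:\eps v)$, so it applies to $\tilde y$ and $\tilde\Xi$. Proposition~\ref{pr:free} also remains valid. Indeed, the strain of $\tilde y+tw_k$ is that of $y+tw_k$ in $B'$ and that of $y_0$ elsewhere, and the first term of $\tilde\Xi(\tilde y+tw_k)$ vanishes by \eqref{eq:orth}. These two propositions and Lemma~\ref{le:quot} were all that we used to prove \eqref{eq:osc}.
\end{proof}

\subsection{Large finite viscosity}
For $\nu<\infty$, the operator $S_\nu$ is Lipschitz continuous and directionally differentiable. By \cite[Theorem~2.3]{dq}, $z=S_\nu'(u;h)$ is the unique solution in $Y$ of
\begin{equation}\label{eq:lin}
 (z,v)_Y+\nu\big(\mathsf m'(\eps S_\nu(u);\eps z),\eps v\big)=(h,v)\qquad\text{for all }v\in Y .
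\end{equation}
Since $\mathsf m$ is monotone, $\norm z_Y^2\le(h,z)$.

\begin{theorem}\label{th:finite}
Let $u,h$ be given by Theorem~\ref{th:main} with $\eta<\frac1{16}$. For every $n\in\mathbb N$ and all sufficiently large finite $\nu$ there are numbers $\frac1n>r_1>\dots>r_{2n}>0$ such that
\[
 \norm{S_\nu'(u+r_ih;h)}_Y\le2\sqrt\eta\quad(i\text{ odd}),\qquad
 \norm{S_\nu'(u+r_ih;h)-S_0h}_Y\le2\sqrt\eta\quad(i\text{ even}).
\]
\end{theorem}
\begin{proof}
For any $\hat u\in U$, the state $S_\nu(\hat u)$ minimizes $\norm{v-S_0\hat u}_Y^2+\nu\norm{\max(0,\abs{\eps v}-1)}^2$ over $Y$. Comparison with $S(\hat u)$ shows that these states are bounded, and that every weak limit point as $\nu\to\infty$ lies in $K$ and is no farther from $S_0\hat u$ than $S(\hat u)$. Hence $S_\nu(\hat u)\rightharpoonup S(\hat u)$. In particular, the functions $\psi_\nu(t)=(h,S_\nu(u+th))$ converge pointwise to $\psi_\infty$.

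By \eqref{eq:osc2} there are $T_1,\dots,T_{2n}\in(0,\frac1n)$, with $T_{i+1}<T_i/2$, such that $(\psi_\infty(T_i)-\psi_\infty(0))/T_i$ is below $2\eta$ for odd $i$ and above $1-2\eta$ for even $i$. By \eqref{eq:q1}, both $\psi_\infty(t)$ and $t-\psi_\infty(t)$ are nondecreasing. So the mean slope of $\psi_\infty$ on $[T_i/2,T_i]$ is below $4\eta$ for odd $i$ and above $1-4\eta$ for even $i$. The same holds for $\psi_\nu$ if $\nu$ is large.

As $\psi_\nu$ is Lipschitz, there is $r_i\in(T_i/2,T_i)$ at which $\psi_\nu'$ exists and satisfies the same bound. With $z=S_\nu'(u+r_ih;h)$ we have $\psi_\nu'(r_i)=(h,z)$. The claim follows from $\norm z_Y^2\le(h,z)$ and its consequence $\norm{z-S_0h}_Y^2\le1-(h,z)$.
\end{proof}

\section{Optimal controls and B-stationarity}\label{s:B}
B-stationarity of $\bar u$ means that $j'(\bar u;h)\ge0$ for all $h\in U$. One might hope that optimality itself guarantees the existence of these derivatives. It does not.

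\begin{theorem}\label{th:B}
There are $f,z_d,h\in C_c^\infty(\Omega)^N$ with the following property. For $\nu=\infty$, $\Phi(y)=\frac12\norm{y-z_d}^2$ and every $\alpha>0$, the control $\bar u=0$ is the unique global solution of \eqref{eq:P}, and
\[
 \liminf_{t\searrow0}\frac{j(\bar u+th)-j(\bar u)}t<\limsup_{t\searrow0}\frac{j(\bar u+th)-j(\bar u)}t .
\]
\end{theorem}
\begin{proof}
A dilation only multiplies the cost by a constant and changes $\alpha$. We may therefore work in the setting of Section~\ref{ss:constr}, with $\eta=\frac1{10}$. Choose $k_0\ge1$ with $\norm{M_{k_0}-M}\le\eta$, and choose the parameters by \eqref{eq:rec}. Let $f$ be the force called $u$ in \eqref{eq:def}, and put
\[
 z_d=y-\Div(\phi_{k_0}\Lambda),\qquad\text{so that }(y-z_d,v)=\ell_{k_0}(v)\text{ for }v\in Y .
\]
The sums in \eqref{eq:def} start after $k_0$, so $\eps y=\Lambda$ on all of $R_{k_0}$. Hence, for $v\in K$,
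\[
 \ell_{k_0}(v-y)=\int\phi_{k_0}(1-\Lambda:\eps v)\ge0 .
\]
For a control $u\in U$ with state $v=S(f+u)$, we obtain
\[
 j(u)-j(0)=\ell_{k_0}(v-y)+\frac12\norm{v-y}^2+\frac\alpha2\norm u^2\ge\frac\alpha2\norm u^2 .
\]
So $\bar u=0$ is the unique global solution.

Taking $u=th$ gives $(j(th)-j(0))/t=\ell_{k_0}(z_t)+O(t)$. By \eqref{eq:ell}, $\abs{\ell_{k_0}(z_t)-(h,z_t)}\le2\eta$. We proved \eqref{eq:osc} for every $k_0$, so \eqref{eq:osc2} applies. The lower limit is therefore at most $\frac3{10}$, and the upper limit is at least $\frac7{10}$.
\end{proof}

\begin{remark}
In this example the fixed force cannot be absorbed into the control. The force $Ay$ produces the same state as $Ay-\Div(\lambda\Lambda)$, and its norm is smaller because $Ay=0$ where $\lambda>0$. We make no claim about optimal controls when $f=0$.
\end{remark}

\section{Strong stationarity}\label{s:strong}
A dual optimality system can be written down without derivatives of $S$, so it might survive their failure. We first recall what holds for $\nu<\infty$. Let $\Phi\in C^1(Y)$, and let $\bar u$ be a local solution of \eqref{eq:P} with state $\bar y$. Then $p=-\alpha\bar u$ belongs to $Y$, and
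\begin{equation}\label{eq:ssfinite}
 (p,v)_Y+\nu\big(\mathsf m'(\eps\bar y;\eps v),\eps p\big)\le\Phi'(\bar y)v\qquad\text{for all }v\in Y .
\end{equation}
For the tracking functional and $f=0$, this is the system of \cite[Theorem~5.1]{dq} with its multiplier eliminated. The density argument used there also covers the general case. B-stationarity gives $(p,h)\le\Phi'(\bar y)z$ for $z=S_\nu'(f+\bar u;h)$. Hence $\abs{(p,h)}\le C\norm{S_0h}_Y$ for all $h\in U$, which implies $p\in Y$. Testing \eqref{eq:lin} with $p$ then gives \eqref{eq:ssfinite} for $v=z$. These $z$ are dense in $Y$, because the operator in \eqref{eq:lin} is strongly monotone and $U$ has dense image in $Y'$.

Now let $\nu=\infty$, and suppose that $\bar y$ has a multiplier $\lambda\in L^\infty(\Omega)$. The critical cone is
\[
 \mathcal C=\Big\{v\in\operatorname{cl}_Y\big(\R_+(K-\bar y)\big):\int\lambda\,\eps\bar y:\eps v=0\Big\}.
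\]
Following the pattern of \cite{mignotpuel,hmw}, we call $\bar u$ \emph{strongly stationary} if
\begin{subequations}\label{eq:ss}
\begin{align}
 &p:=-\alpha\bar u\in\mathcal C,\label{eq:ss1}\\
 &\int_\Omega(1+\lambda)\,\eps p:\eps v\le\Phi'(\bar y)v\qquad\text{for all }v\in\mathcal C.\label{eq:ss2}
\end{align}
\end{subequations}
The term containing $\lambda$ accounts for the curvature of the constraint. In the example below $p=0$, so changing this term to another bilinear form would not restore the condition.

\begin{theorem}\label{th:strong}
For every $\alpha>0$ there are $f\in C_c^\infty(\Omega)^N$ and a convex functional $\Phi\in C^1(Y)$ such that, for $\nu=\infty$:
\begin{enumerate}[(i)]
 \item $\bar u=0$ is the unique global solution of \eqref{eq:P};
 \item its state $\bar y$ is smooth and has a smooth multiplier satisfying \eqref{eq:sc};
 \item there is $w_\infty\in\mathcal C$ with $\eps w_\infty=0$ a.e. in $\mathcal A$ and $\Phi'(\bar y)w_\infty<0$.
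\end{enumerate}
In particular, $\bar u$ is not strongly stationary.
\end{theorem}
\begin{proof}
By dilation we may again work in the setting of Section~\ref{ss:constr}, now with $k_0=0$ and $\eta=\frac14$. This time we let the jamming windows overlap. Choose a strictly decreasing sequence $d_k>0$ with $C_k^2d_k\le1/k$, and set
\[
 a_k=1,\qquad s_k=\frac{d_{k+1}}{kC_k}.
\]
Let $f$ be the force called $u$ in \eqref{eq:def}, and let $\bar y=y$. Then (ii) holds.

Let $u\in U$ be a control, $v=S(f+u)$ and $r=\norm{v-y}_Y$. By \eqref{eq:q1} with $t=1$ and direction $u$, we have $\Xi(v)\le(u,v-y)\le C_\Omega\norm u\,r$. Suppose that $d_{k+1}<r\le d_k$. Proposition~\ref{pr:jam} and Young's inequality give
\[
 \ell_k(v-y)\le\frac rk+\frac\alpha4\norm u^2+\frac{C_\Omega^2C_k^2}{\alpha}r^2+\frac{d_{k+1}}k\le\frac\alpha4\norm u^2+\Big(2+\frac{C_\Omega^2}\alpha\Big)\frac rk .
\]
Hence $\ell(v-y)\le\frac\alpha4\norm u^2+\omega_kr$, where $\omega_k=\norm{\ell-\ell_k}_{Y'}+(2+C_\Omega^2/\alpha)/k\to0$. For $r>d_1$ we simply use $\ell(v-y)\le r$.

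Choose a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega\ge\omega_k$ on $(d_{k+1},d_k]$, and $\omega\ge1$ on $(d_1,\infty)$. We have shown that, for every control,
\begin{equation}\label{eq:hidden}
 \ell(v-y)\le\frac\alpha4\norm u^2+r\,\omega(r).
\end{equation}
Define
\[
 \Phi(v)=\int_0^{2\norm{v-y}_Y}\omega(s)\,ds-\ell(v-y),\qquad v\in Y .
\]
This functional is convex and continuously differentiable, with $\Phi(y)=0$ and $\Phi'(y)=-\ell$. Since $\int_0^{2r}\omega\ge r\,\omega(r)$, inequality \eqref{eq:hidden} gives $j(u)\ge\frac\alpha4\norm u^2$, while $j(0)=0$. This proves (i).

The correctors $q_k$ have disjoint supports in $D$ and uniformly bounded strains. So the fields $w_k$ converge in $Y$ to some $w_\infty$ with $\norm{w_\infty-w}_Y\le\eta$. By Proposition~\ref{pr:free}, each $w_k$ belongs to $\R_+(K-y)$. By \eqref{eq:corr}, $\eps w_\infty=0$ on every $Z_k$, and hence almost everywhere in $\mathcal A$. Thus $w_\infty\in\mathcal C$. Finally, \eqref{eq:ell} gives
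\[
 \Phi'(y)w_\infty=-\ell(w_\infty)\le-\ell(w)+\eta\le-1+2\eta<0 .
\]
This proves (iii). Since $p=0$, the choice $v=w_\infty$ violates \eqref{eq:ss2}.
\end{proof}

We do not know whether \eqref{eq:ss} can fail in this way for the quadratic tracking functional.

\begin{thebibliography}{99}

\bibitem{anv} S.~S. Akmal, N.~M. Nam and J.~J.~P. Veerman, \emph{On a convex set with nondifferentiable metric projection}, arXiv:1412.0058.

\bibitem{bc} M. Brokate and C. Christof, \emph{Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets}, ESAIM Control Optim. Calc. Var. 32 (2026), Paper No.~40.

\bibitem{cw} C. Christof and G. Wachsmuth, \emph{Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators}, arXiv:1711.02720.

\bibitem{cw2} C. Christof and G. Wachsmuth, \emph{On the non-polyhedricity of sets with upper and lower bounds in dual spaces}, arXiv:1711.02588.

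\bibitem{dq} J.~C. De los Reyes and P. Quiloango, \emph{Optimal control of a nonsmooth PDE arising in the modeling of shear-thickening fluids}, arXiv:2203.02911.

\bibitem{ds} J.~C. De los Reyes and G. Stadler, \emph{A nonsmooth model for discontinuous shear thickening fluids: analysis and numerical solution}, Interfaces Free Bound. 16 (2014), 575--602.

\bibitem{frechet} M. Fr\'echet, \emph{Sur les tableaux de corr\'elation dont les marges sont donn\'ees}, Ann. Univ. Lyon Sect. A 14 (1951), 53--77.

\bibitem{galdi} G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{haraux} A. Haraux, \emph{How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities}, J. Math. Soc. Japan 29 (1977), 615--631.

\bibitem{hmw} R. Herzog, C. Meyer and G. Wachsmuth, \emph{B- and strong stationarity for optimal control of static plasticity with hardening}, SIAM J. Optim. 23 (2013), 321--352.

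\bibitem{hs} M. Hinterm\"uller and T. Surowiec, \emph{First-order optimality conditions for elliptic mathematical programs with equilibrium constraints via variational analysis}, SIAM J. Optim. 21 (2011), 1561--1593.

\bibitem{kruskal} J.~B. Kruskal, \emph{Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping}, Proc. Amer. Math. Soc. 23 (1969), 697--703.

\bibitem{mignot} F. Mignot, \emph{Contr\^ole dans les in\'equations variationelles elliptiques}, J. Funct. Anal. 22 (1976), 130--185.

\bibitem{mignotpuel} F. Mignot and J.-P. Puel, \emph{Optimal control in some variational inequalities}, SIAM J. Control Optim. 22 (1984), 466--476.

\bibitem{murat} F. Murat, \emph{Compacit\'e par compensation}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978), 489--507.

\bibitem{rodrigues} J.-F. Rodrigues, \emph{On the mathematical analysis of thick fluids}, Zap. Nauchn. Sem. POMI 425 (2014), 117--136.

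\bibitem{rs} J.-F. Rodrigues and L. Santos, \emph{Variational and quasi-variational inequalities with gradient type constraints}, arXiv:1809.02059.

\bibitem{rs2} J.-F. Rodrigues and L. Santos, \emph{Variational and quasi-variational solutions to thick flows}, arXiv:2601.15206.

\bibitem{shapiro} A. Shapiro, \emph{Directionally nondifferentiable metric projection}, J. Optim. Theory Appl. 81 (1994), 203--204.

\end{thebibliography}
\end{document}
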